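# How Much Can Amortized Inference Regularization Gain? A Sharp Limit for Infinite-Capacity Decoders on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized inference regularization improves a variational autoencoder (VAE) by constraining its encoder alone. We determine how far this can go when the decoder is a unit-variance Gaussian whose mean function has infinite capacity. The data are $n$ samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\|\Sigma\|$ is bounded, $\operatorname{tr}\Sigma\ge d$ and $d\le n\le e^{o(d)}$. We show that no encoder with positive proposal densities, under any input noise and any number of importance samples, lets the optimal decoder beat the test log-likelihood of the collapsed model $\mathcal N(0,I)$ by more than
$$\Big(\sqrt{\operatorname{tr}\Sigma^2}-\sqrt{\operatorname{tr}\Sigma}\Big)\sqrt{2\ln(n/\sqrt d)}+o\big(\sqrt{d\ln n}\big)$$
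nats, although the true density can be better by order $d$. We then compute the asymptotic test log-likelihood of the optimal denoising VAE, with an unrestricted variational family, at every noise level. At suitable noise it attains the ceiling, including the constant, and it can do so while memorizing the training set.

## 1 Introduction

A variational autoencoder [2] trains a generator together with an inference model, and each shapes the other. Shu, Bui, Zhao, Kochenderfer and Ermon [1] used this interaction to regularize the generator, an approach they called amortized inference regularization (AIR). They smoothed the encoder by input noise or weight normalization and observed better test log-likelihood, with a best regularization strength between overfitting and underfitting. Their explanation concerns an infinite-capacity decoder: its output is an average of training points, and a smoother encoder should spread the averaging weights. This leaves open how much test log-likelihood the mechanism can produce, and whether another encoder regularizer could produce more than denoising does.

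We answer both questions for high-dimensional Gaussian data and a unit-variance Gaussian decoder of infinite capacity. First, we prove a ceiling of order $\sqrt{d\ln n}$ nats over the collapsed model, valid for every encoder with positive proposal densities. Second, we derive the whole overfitting-to-underfitting curve of the denoising VAE with an unrestricted variational family. The top of the curve equals the ceiling. In this setting, therefore, neither a new encoder regularizer nor importance weighting can improve on denoising by a constant factor.

## 2 Background and Notation

### 2.1 Training with a Regularized Encoder

Let $x_1,\dots,x_n\in\mathbb R^d$ be the training points, $X$ the matrix with these columns, and $K$ their convex hull. Write $\varphi$ for the $\mathcal N(0,I)$ density and $|\cdot|$ for the Euclidean norm. The generator has a standard Gaussian prior $p(z)$, in any latent dimension, and likelihood $\varphi(x-g(z))$. If $\pi$ is the law of $g(z)$, its density is
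$$p_\pi(x)=\int\varphi(x-\mu)\,\pi(d\mu).$$

An encoder $f$ maps inputs to proposal densities in a variational family $\mathcal Q$. Draw $i$ uniformly, corrupt $x_i$ to $\tilde x$, and consider
$$\mathcal L(f,g)=\mathbb E_{i,\tilde x}\,\mathbb E_{z_1,\dots,z_k\sim f(\tilde x)}\ln\frac1k\sum_{l=1}^k\frac{p(z_l)\,\varphi(x_i-g(z_l))}{f(\tilde x)(z_l)}.\tag{1}$$
The choices of corruption, amortization family and $k$ cover the denoising, partially denoising, weight-normalized and importance-weighted [3] objectives of [1]. The denoising VAE (DVAE) [1, 4] has $k=1$ and $\tilde x=x_i+\sigma\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$. As in [1], a family has *infinite capacity* if it contains all measurable maps, or all distributions, of the relevant type.

### 2.2 The Data Model and the Gain

The training points and a test point $x$ are independent draws from $\mathcal N(0,\Sigma)$. We let $d\to\infty$ and assume, for a constant $\kappa$, that
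$$\|\Sigma\|\le\kappa,\qquad \operatorname{tr}\Sigma\ge d,\qquad n\ge d,\qquad \ln n=o(d).\tag{2}$$
Our results use the quantities
$$T=\operatorname{tr}\Sigma,\quad V=\operatorname{tr}\Sigma^2,\quad L=\ln\frac n{\sqrt d},\quad M=\sqrt{\frac T{2L}},\quad R=\sqrt{2TL}.$$
Note that $T\le V\le\kappa T$ and $R\asymp\sqrt{d\ln n}$. We measure a generator against the collapsed model $g\equiv0$:
$$\operatorname{gain}(\pi)=\mathbb E_x\ln\frac{p_\pi(x)}{\varphi(x)}=D\big(\mathcal N(0,\Sigma)\,\|\,\varphi\big)-D\big(\mathcal N(0,\Sigma)\,\|\,p_\pi\big).$$
Here $D$ is the Kullback–Leibler divergence. "With high probability" refers to one event of the training sample, defined in Lemma 3, whose probability tends to one.

## 3 A Ceiling for Amortized Inference Regularization

For $k=1$, the optimal decoder is known to output convex combinations of training points [1, 5, 6]. A standard projection argument gives the same conclusion for all of (1).

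**Lemma 1.** *Fix an encoder whose proposals have positive densities. If $g$ maximizes (1) over all measurable maps, with a finite value, then $\pi(K)=1$.*

It is therefore enough to bound all mixtures supported on $K$, even those chosen with knowledge of $\Sigma$.

**Theorem 1.** *Under (2), with high probability,*
$$\sup_{\pi(K)=1}\operatorname{gain}(\pi)\le\big(\sqrt V-\sqrt T\big)\sqrt{2L}+o(R).$$

For example, let $\Sigma=2I$. Every generator covered by Lemma 1 has
$$D\big(\mathcal N(0,\Sigma)\,\|\,p_\pi\big)\ge\frac{1-\ln2}{2}\,d-\big(2\sqrt2-2+o(1)\big)\sqrt{d\ln(n/\sqrt d)}.$$
Removing a fixed fraction of the collapsed model's error thus requires exponentially many samples. Restricting the decoder behaves very differently. When $n/d\to\infty$, maximum likelihood over linear decoders with $d$ latent variables returns, with probability tending to one, the centered Gaussian with the sample covariance. Its error is $O(d^2/n)=o(d)$.

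The experiments of [1] use Bernoulli decoders. These obey an elementary ceiling of the same order, for which we do not claim sharpness. For $k=1$, its hypothesis on the decoder follows from Proposition 2 of [1].

**Proposition 1.** *Suppose instead that the data are i.i.d. on $\{\pm1\}^d$, with $\mathbb Ee^{\langle\theta,x\rangle}\le e^{\kappa|\theta|^2/2}$ for all $\theta$. Let $\hat p$ be any mixture of product distributions whose means lie in $K$. Then $\mathbb E\ln(2^d\hat p(x))\le\sqrt{2\kappa d\ln n}$, where the expectation includes the training sample.*

## 4 Denoising Attains the Ceiling

In this section the encoder, the decoder and $\mathcal Q$ all have infinite capacity. Let
$$W_j\propto\exp\Big(-\frac{|\tilde x-x_j|^2}{2\sigma^2}\Big),\qquad \sum_jW_j=1,\qquad Y=XW.$$
These are the kernel regression weights of Lemma 1 in [1], and $Y=\mathbb E[x_i\mid\tilde x]$. When $\sigma=0$, set $Y=x_i$. The next reduction is the usual one in noisy source coding [7].

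**Lemma 2.** *Optimal DVAEs exist. Their mixing measures are exactly the maximizers of $\mathbb E\ln p_\pi(Y)$ over all probability measures $\pi$, and they are supported on $K$.*

Write $\pi_\sigma$ for any such maximizer.

**Theorem 2.** *Assume (2), and let the encoder, decoder and variational family have infinite capacity. With high probability, uniformly over $\sigma\ge0$ and the choice of $\pi_\sigma$,*
$$\operatorname{gain}(\pi_\sigma)=\Gamma(\sigma)+o\Big(R+\frac T{\max(1,\sigma^2)}\Big),$$
*where*
$$\Gamma(\sigma)=\begin{cases}-T/2,&\sigma\le1,\\[3pt] \sqrt{2VL}-\sqrt{2T\ln(n/\sigma)}-\dfrac T{2\sigma^2},&1<\sigma\le M,\\[6pt] \Big(\sqrt{2VL}-\sigma L-\dfrac T{2\sigma}\Big)_+,&\sigma>M.\end{cases}$$

The curve has the rise and fall observed in Figure 1 of [1]. Noise below the decoder's own standard deviation has no first-order effect. Larger noise removes the loss of $T/2$ nats caused by overfitting. The gain reaches its peak at $\sigma=M\asymp\sqrt{d/\ln n}$, to first order, and returns to $o(R)$ after a further constant factor in $\sigma$.

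**Corollary 1.** *In the setting of Theorem 2, take $\sigma=M/3$. With high probability,*
$$\operatorname{gain}(\pi_\sigma)=\big(\sqrt V-\sqrt T\big)\sqrt{2L}+o(R)\quad\text{and}\quad\int\min_j|\mu-x_j|^2\,\pi_\sigma(d\mu)=O(R).$$

So Theorem 1 is sharp. Moreover, distinct training points are at squared distance about $2T$, while $R=o(T)$. The generator that attains the ceiling therefore almost always outputs a mean that is a near copy of a training point.

### 4.1 How Can a Memorizing Generator Be Optimal?

A component of small weight can determine the likelihood in high dimension without affecting typical samples [8]. Here the DVAE objective creates such components itself. The following heuristic explains the formulas; the proofs are in the appendices.

Average the $m\asymp M$ training points best aligned with a test point $x$. This average has inner product about $\sqrt{2VL}$ with $x$ and squared norm about $T/m$. If $\pi$ puts mass $e^{-cm}$ near it, the resulting gain is
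$$\sqrt{2VL}-\frac T{2m}-cm,$$
whose maximum over $m$ is $\sqrt{2VL}-\sqrt{2Tc}$. There are about $e^{mL}$ such averages, so $c$ cannot typically be below $L$. The noise produces each of them through a rare event on which $m$ kernel weights tie. At $\sigma=M/3$ these events have exactly the exponent $c\approx L$.

### 4.2 Relation to Other High-Dimensional Analyses

Generalization in VAEs has been studied experimentally in [9, 10]. High-dimensional asymptotics are available for linear VAEs [11] and two-layer denoising autoencoders [12], where the decoder is restricted. Risk bounds for unrestricted Gaussian mixtures, such as those of [13], have factors exponential in $d$ and are uninformative under (2).

The closest calculation we know is that of Biroli and Mézard [14], who find the Kullback–Leibler error of kernel density estimators at scale $d$ when $\ln n\propto d$. Their mixture is centered on the training points, whereas ours is optimized over the convex hull. The weights $W$ also arise in diffusion models, where [15, 16] locate the noise level at which they typically concentrate on one point. Corollary 1 shows that this concentration does not prevent an optimal test log-likelihood. To our knowledge, neither the sharp ceiling nor the curve $\Gamma$ was known.

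## 5 Conclusion

For Gaussian data satisfying (2) and an infinite-capacity Gaussian decoder of unit variance, encoder regularization can repair the loss of order $d$ caused by overfitting. It can then gain only $(\sqrt V-\sqrt T)\sqrt{2L}+o(R)$ further nats, and denoising achieves this amount.

The ceiling covers Gaussian proposals, but our matching result uses an unrestricted variational family. Whether Gaussian proposals reach the same constant remains open. Our results are asymptotic and concern exact optima. They do not bound finite networks, whose decoders can leave the convex hull of the data.

## A Geometry of the Training Sample

Constants may depend on $\kappa$ and on parameters described as fixed. We write $\omega(R)$ for a quantity whose ratio to $R$ tends to infinity, and $w(B)=\sum_{j\in B}w_j$. Put $u=\sqrt{2L}$. We repeatedly use
$$\sqrt T=uM,\quad R=u\sqrt T=2LM=T/M,\quad L,M\to\infty,\quad L+\sqrt d=o(R),\quad \ln n\le2L,$$
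as well as
$$\binom nj\le\frac{n^j}{j!}\le e^{jL+\sqrt d}.\tag{3}$$

Besides Gaussian concentration and the Sudakov–Fernique inequality, we use two published results.

* **Matrix deviation** [17, Theorem 11.1.5, applied to the $\ell_1$ ball]. If $A$ is a $d\times n$ standard Gaussian matrix and $N$ is a seminorm with $N(y)\le b|y|$, then $\mathbb E\sup_{\|c\|_1\le1}|N(Ac)-\mathbb EN(Ac)|\le Cb\sqrt{\ln n}$.
* **Gaussian correlation** [18]. Under a centered Gaussian measure, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities.

**Lemma 3.** *There is a constant $C_0$ such that, with probability tending to one, every $c\in\mathbb R^n$ satisfies*
$$\left|\frac{|Xc|}{\sqrt T}-|c|\right|\le\frac{C_0\|c\|_1}M,\qquad\left|\frac{|\Sigma^{1/2}Xc|}{\sqrt V}-|c|\right|\le\frac{C_0\|c\|_1}M.\tag{4}$$

*Proof.* Write $X=\Sigma^{1/2}A$ and apply matrix deviation to $N(y)=|\Sigma^{1/2}y|$ and $N(y)=|\Sigma y|$. The means are $|c|(\sqrt T+O(1))$ and $|c|(\sqrt V+O(1))$. Each supremum is $\kappa$-Lipschitz in $A$, so it is $O(\sqrt L)$ with probability at least $1-1/n$. Homogeneity gives (4). ∎

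From now on the sample is fixed and satisfies (4). In particular, $|x_j|^2=T+O(R)$ and $|x_j-x_l|^2=2T+O(R)$ for $j\ne l$. By polarization, whenever $\|c\|_1,\|c'\|_1=O(1)$,
$$\frac{\langle Xc,Xc'\rangle}T\ \text{ and }\ \frac{\langle Xc,\Sigma Xc'\rangle}V\ \text{ both equal }\ \langle c,c'\rangle+O\Big(\frac{|c|+|c'|}M+\frac1{M^2}\Big).\tag{5}$$

For $\varepsilon\sim\mathcal N(0,I)$ and the test point $x$, define
$$\zeta_j=\langle\varepsilon,x_j\rangle/\sqrt T,\qquad\xi_j=\langle x,x_j\rangle/\sqrt V.$$
Their standard deviations are at most $\nu=1+C_0/M$. Let $\bar u=\nu u$. Any variables $Z_1,\dots,Z_n$ with $\mathbb Ee^{\lambda Z_j}\le e^{\nu^2\lambda^2/2}$ satisfy $\Pr(Z_j>\bar u+y)\le e^{-L-uy/\nu}$ for $y\ge0$. Hence
$$\sum_j\mathbb E(Z_j-\bar u)_+=O(\sqrt d/u),\qquad\sum_j\mathbb E(Z_j-\bar u)_+^2=O(\sqrt d).\tag{6}$$
Gaussian correlation also gives
$$\Pr\big(\max_j|\zeta_j|\le\bar u\big)\ge(1-2e^{-L})^n=e^{-O(\sqrt d)}.\tag{7}$$

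**Lemma 4.** *(a) Over any $k$ indices, the expected maximum of $\zeta_j$, and that of $\xi_j$, is at least $\sqrt{2\ln k}-o(u)$.*

*(b) Fix $\delta\in(0,1)$. Uniformly in $b\in[0,1-\delta]$ and $i$, each of the following fails with probability $e^{-\omega(R)}$:*
$$\sum_{j\ne i}e^{bu\zeta_j}\ge ne^{(b^2-\delta)L},\qquad\max_j\zeta_j\ge(1-\delta)u.$$

*Proof.* Both processes have increment variances $2+O(1/M)$. Sudakov–Fernique comparison with independent Gaussians gives (a).

For (b), let $k=\lceil e^{b^2L}\rceil$ and form $J=\lfloor(n-1)/k\rfloor$ disjoint blocks of size $k$ avoiding $i$. Then $J/M\to\infty$. Let $\bar Z$ be the average of the block maxima of $\zeta$. By (4), it is Lipschitz in $\varepsilon$ with constant $J^{-1/2}+C_0/M=o(M^{-1/2})$. By (a) and concentration, $\bar Z\ge(b-\delta/4)u$ outside an event of probability $e^{-\omega(R)}$.

Jensen's inequality bounds the sum below by $Je^{bu\bar Z}$, which proves the first claim. For the second, repeat the argument with $b=1-\delta/2$ and use $\max_j\zeta_j\ge\bar Z$. ∎

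## B Bounding the Test Log-Likelihood

For any $\pi$ supported on $K$, put $r=\sqrt{V/T}\in[1,\sqrt\kappa]$ and
$$\Lambda(y)=\ln\int e^{\langle y,\mu\rangle-|\mu|^2/2}\,\pi(d\mu),\qquad h(y)=\sqrt{|y|^2-2\Lambda(y)},\qquad\psi(t)=\frac{\mathbb E\Lambda(tx/r)}R.$$
Then $\operatorname{gain}(\pi)=R\psi(r)$. The function $\psi$ is even and convex, so $\psi(t)\ge\psi(0)=-h(0)^2/(2R)$.

Let $\pi_y(d\mu)\propto\varphi(y-\mu)\pi(d\mu)$, whose mean is $\nabla\Lambda(y)\in K$. The Gibbs variational principle gives
$$h(y')^2\le\mathbb E_{\pi_y}|y'-\mu|^2+2D(\pi_y\|\pi),$$
with equality at $y'=y$. Jensen's and Minkowski's inequalities then yield two standard facts (compare [19]):
$$|\nabla\Lambda(y)-y|\le h(y),\qquad|h(y)-h(y')|\le|y-y'|.\tag{8}$$

For each $\mu\in K$, choose measurably a probability vector $w$ with $\mu=Xw$. Set $v=\sqrt T\,w$, so that $u\sum_jv_j=R$. For $t\ge1$, define
$$\Omega_t(\mu)=\frac12\sum_j\Big[(t^2-1)v_j^2-(tv_j-u)_+^2\Big].$$
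The $j$th term has $t$-derivative $v_j\min(tv_j,u)\le uv_j$. It is at most $tuv_j-v_j^2/2$, and also at most $(t^2-1)\min(v_j^2,u^2)/2$. Summing gives
$$\Omega_t\le\Omega_{t_0}+(t-t_0)R\quad(1\le t_0\le t),\tag{9}$$
$$\Omega_t\le tR-|v|^2/2,\qquad\Omega_t\le(t^2-1)L\sum_j\min\big((Mw_j)^2,1\big).\tag{10}$$

**Lemma 5.** *Let $\delta_d=\sqrt{(L+\sqrt d)/R}=o(1)$. Uniformly in $\pi$ and in bounded $t\ge1$,*
$$R\psi(t)\le(1-2\delta_d)\ln\int e^{\Omega_t}d\pi+o(R).$$

*Proof.* Split $tv=c+b$, where $c_j=\min(tv_j,u)$. Then $\Omega_t=|c|^2/2+u\|b\|_1-|v|^2/2$. With $U^2=\sum_j(\xi_j-\bar u)_+^2$,
$$\langle tx/r,\mu\rangle=t\langle v,\xi\rangle\le\langle c,\xi\rangle+u\|b\|_1+O(L)+t|v|U.$$
By (4), $\operatorname{Var}\langle c,\xi\rangle\le|c|^2+O(u|v|+L)$ and $|\mu|^2\ge|v|^2-2C_0u|v|$. Bounding the products $u|v|$ and $U|v|$ by weighted sums of squares,
$$\langle tx/r,\mu\rangle-\frac{|\mu|^2}2\le\Big[\langle c,\xi\rangle-\tfrac12\operatorname{Var}\langle c,\xi\rangle\Big]+\Omega_t+\delta_d|v|^2+\frac{C(L+U^2)}{\delta_d}.$$
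The last term does not depend on $\mu$, and its mean is $o(R)$ by (6). The exponential of the bracket has mean one. By (10), $\Omega_t+\delta_d|v|^2\le(1-2\delta_d)\Omega_t+2\delta_dtR$.

Now exponentiate, integrate against $\pi$, and take the expected logarithm. Jensen's inequality, first in $x$ and then in $\mu$, gives the claim. ∎

For an index set $S$, write $y_S=|S|^{-1}\sum_{j\in S}x_j$.

**Lemma 6.** *Fix $t>0$ and let $m=\lceil M/t\rceil$. Suppose $h(y_S)^2/2\le H$ for every $S$ of size $m$, where $H=O(R)$. Then $R\psi(t)\ge tR/2-H-o(R)$.*

*Proof.* Take $m$ disjoint blocks of size $k=\lfloor n/m\rfloor$, so that $\ln k=(1+o(1))L$. Let $S$ consist of the maximizer of $\xi_j$ in each block. Write $x=\Sigma^{1/2}\varepsilon$ and put
$$\bar\varepsilon_S=\mathbb E[\varepsilon\mid S],\qquad e_S=um\,\Sigma^{1/2}y_S/\sqrt V.$$

**Part 1.** We show that these two vectors are close. Conditioning a standard Gaussian on an event of probability $p$ moves its mean by at most $\sqrt{2\ln(1/p)}$. Since $S$ has entropy at most $m\ln k$, we get $\mathbb E|\bar\varepsilon_S|^2\le(1+o(1))mu^2$. By (4), $|e_S|^2=(1+o(1))mu^2$. By Lemma 4(a),
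$$\mathbb E\langle\bar\varepsilon_S,e_S\rangle=u\,\mathbb E\sum_{j\in S}\xi_j\ge(1-o(1))mu^2.$$
Therefore $\mathbb E|\bar\varepsilon_S-e_S|^2=o(R)$. As $tum=(1+o(1))\sqrt T$, it follows that
$$\mathbb E\,\big|\mathbb E[tx/r\mid S]-(T/V)\Sigma y_S\big|^2=o(R).\tag{11}$$

**Part 2.** By (4), $|y_S|^2=tR+o(R)$. By (8), $\mu_S=\nabla\Lambda(y_S)\in K$ has norm $O(\sqrt R)$, so by (4) its weight vector has norm $O(M^{-1/2})$. Equation (5) now gives
$$\langle\mu_S,(T/V)\Sigma y_S-y_S\rangle=O(TM^{-3/2})=o(R).$$
Convexity of $\Lambda$, (11) and the Cauchy–Schwarz inequality yield
$$\mathbb E\Lambda(tx/r)\ge\mathbb E\Lambda(y_S)+\mathbb E\langle\mu_S,tx/r-y_S\rangle\ge tR/2-H-o(R).\qquad∎$$

## C The Optimal Denoising Generator

In this appendix $\pi=\pi_\sigma$. Couple $\tilde x$ with a random mean $\mu$ by drawing $\mu\sim\pi_Y$.

**Lemma 7.** *(a) For all $y$ and $\rho>0$,*
$$h(y)\le2\rho+\sqrt{-2\ln\Pr(|Y-y|\le\rho)}.$$

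*(b) The marginal law of $\mu$ is $\pi$, and $\mathbb E[e^{\langle\theta,Y-\mu\rangle}\mid\mu]\le e^{|\theta|^2/2}$ for all $\theta$. Consequently $\mathbb E[Y\mid\mu]=\mu$ and $\mathbb E[|Y-\mu|^2\mid\mu]\le CR$.*

*Proof.* Differentiating the objective of Lemma 2 toward a point mass gives the usual optimality condition [20]:
$$\Delta(y):=\mathbb E\exp\big(\tfrac12h(Y)^2-\tfrac12|Y-y|^2\big)\le1\quad\text{for all }y.$$
Restrict the expectation to $|Y-y|\le\rho$, where $h(Y)\ge(h(y)-\rho)_+$ by (8). Rearranging gives (a).

Since $\int\Delta\,d\pi=1$, we have $\Delta=1$ $\pi$-almost everywhere. The marginal law of $\mu$ is $\Delta\,d\pi=d\pi$. Completing the square shows that the conditional moment generating function is $e^{|\theta|^2/2}\Delta(\mu+\theta)\le e^{|\theta|^2/2}$. This forces $Y-\mu$ to have conditional mean zero. Since $Y\in K$,
$$\mathbb E[|Y-\mu|^2\mid\mu]=\mathbb E[\langle Y-\mu,Y\rangle\mid\mu]\le\mathbb E\big[\max_j\langle Y-\mu,x_j\rangle\mid\mu\big]\le\max_j|x_j|\sqrt{2\ln n}.\qquad∎$$

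The next lemma compares the weights $w$ of $\mu$ with the kernel weights $W$.

**Lemma 8.** *Fix $\eta\in(0,1)$ and let $S_\mu=\{j:w_j\ge\eta/M\}$. There is a random variable $\mathcal E\ge0$, with $\mathbb E[\mathcal E\mid\mu]=o(1)$ uniformly, such that every $B$ with $|B|\le M/\eta$ satisfies*
$$|W(B)-w(B)|\le\mathcal E\quad\text{if }B\subseteq S_\mu,\qquad W(B)\le(1+\eta)\frac{|B|}M+\mathcal E\quad\text{if }B\cap S_\mu=\emptyset.$$

*Proof.* Let $\chi_j=\langle Y-\mu,x_j\rangle/\sqrt T$. Apply (5) to $W-w$ and $\mathbf 1_B/M$. Uniformly in $B$,
$$W(B)-w(B)=\frac1{\sqrt T}\sum_{j\in B}\chi_j+O\big(|W-w|+M^{-1/2}\big).$$
Since $\bar u/\sqrt T=\nu/M$, both claims hold with
$$\mathcal E=C\big(|W-w|+M^{-1/2}\big)+\frac1{\sqrt T}\sum_{j\in S_\mu}|\chi_j|+\frac1{\sqrt T}\sum_j(\chi_j-\bar u)_+.$$
By (4) and Lemma 7(b), the first term has conditional mean $O(M^{-1/2})$. The same lemma makes each $\chi_j$ conditionally subgaussian with parameter $\nu$. The other two terms therefore have conditional mean $O(1/u)$, by $|S_\mu|\le M/\eta$ and (6). ∎

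It remains to estimate the probabilities of rare values of $Y$. For $\sigma>0$, set
$$\beta=\frac M\sigma,\qquad s=\frac{\sqrt T}\sigma=\beta u,\qquad a_j=\frac{T-|x_j|^2}{2\sigma\sqrt T},\qquad\alpha=\max_j|a_j|=O(u/\sigma).$$
Let $P$ be the law of $\tilde x$ and let $P_0=\mathcal N(0,\sigma^2I)$. Writing $\tilde x=\sigma\varepsilon$, so that $\varepsilon$ is standard under $P_0$, we have
$$W_j\propto e^{s(\zeta_j+a_j)},\qquad\frac{dP}{dP_0}=e^{-T/(2\sigma^2)}\,\frac1n\sum_je^{s(\zeta_j+a_j)}.\tag{12}$$

**Lemma 9.** *For every event $\mathcal A$, every $\rho>0$ and every $q\ge1$,*
$$P(\mathcal A,\ |Y|\le\rho)\le\exp\Big(-\frac{T-q\rho^2}{2\sigma^2}+\frac{CR}\sigma+\frac{CR}{\sigma^2}\Big)P_0(\mathcal A)^{1-1/q}.$$

*Proof.* The logarithm of the average in (12) equals $\sum_jW_js(\zeta_j+a_j)-D(W\|\text{uniform})$. It is thus at most $\langle\varepsilon,Y\rangle/\sigma+CR/\sigma^2$.

We may assume that $K$ meets the ball of radius $\rho$. The function $\Phi(\varepsilon)=\sup\{\langle\varepsilon,y\rangle:y\in K,\ |y|\le\rho\}$ is $\rho$-Lipschitz and has $P_0$-mean at most $CR$. Concentration gives
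$$\|e^{\Phi/\sigma}\|_{L^q(P_0)}\le\exp\big(CR/\sigma+q\rho^2/(2\sigma^2)\big).$$
Hölder's inequality completes the proof. ∎

**Lemma 10.** *Suppose $\sigma\ge1$, $\beta$ is bounded away from zero, and $m\asymp M$. Let $\gamma_0=1$ if $\beta\ge1$, and $\gamma_0=(\beta+1/\beta)/2$ otherwise. Uniformly over $|S|=m$,*
$$\frac{h(y_S)^2}2\le(1+o(1))\Big[\frac T{2\sigma^2}+m\big(\gamma_0^2L+\ln s\big)\Big]+O(R/\sigma).$$

*Proof.* We construct an event on which $W$ is almost uniform on $S$. Fix $\delta\in(0,1)$ and put
$$\tau=(\gamma_0+2\delta)u+\alpha,\qquad\rho_0=(1+\delta)\sqrt m\,(\tau+\alpha).$$

**Part 1.** We claim that some $\varepsilon_0$ with $|\varepsilon_0|\le\rho_0$ satisfies
$$\zeta_j(\varepsilon_0)+a_j=\tau\quad(j\in S),\qquad|\zeta_j(\varepsilon_0)|\le\delta u\quad(j\notin S).$$
This is a dual certificate of the kind used in [21]. If none existed, separating the image of the ball from this box would give a vector $c$ with
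$$\rho_0|Xc|/\sqrt T<\sqrt m\,(\tau+\alpha)|c|-\delta u\|c_{S^c}\|_1.$$
By (4), the left side is at least
$$\rho_0(1-C_0\sqrt m/M)|c|-(C_0\rho_0/M)\|c_{S^c}\|_1.$$
Since $\sqrt m/M=o(1)$ and $\rho_0/M=o(u)$, this is a contradiction for large $d$.

**Part 2.** Let $s'=\min(s,u)$. Let $A$ be the symmetric convex set of those $\varepsilon$ for which
$$\max_{j\in S}|\zeta_j|\le\frac1{sL},\qquad\max_j|\zeta_j|\le\bar u,\qquad\sum_je^{s'|\zeta_j|}\le4ne^{\nu^2s'^2/2}.$$
The last condition has probability at least $1/2$ by Markov's inequality. Gaussian correlation and (7) give
$$P_0(\varepsilon\in A)\ge(2sL)^{-m}e^{-O(\sqrt d)}=s^{-m}e^{-o(R)}.$$
By symmetry of $A$, we have $P_0(\varepsilon\in\varepsilon_0+A)\ge e^{-\rho_0^2/2}P_0(\varepsilon\in A)$. On $\varepsilon_0+A$ the density (12) is at least $e^{-T/(2\sigma^2)}/n$. Hence
$$-\ln P(\varepsilon\in\varepsilon_0+A)\le\frac T{2\sigma^2}+m(\gamma_0^2L+\ln s)+O(\delta R+R/\sigma)+o(R),\tag{13}$$
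where the constant in $O(\cdot)$ does not depend on $\delta$.

**Part 3.** In both ranges of $\beta$ we have $L+(s-s')u+s'^2/2=\gamma_0su$. Also $n=me^{L+o(L)}$ and $L=O(su)$. So on $A$,
$$\sum_je^{s|\zeta_j|}\le4ne^{(s-s')\bar u+\nu^2s'^2/2}=me^{(\gamma_0+o(1))su}.$$
Now consider the unnormalized weights $e^{s(\zeta_j+a_j)}$ on $\varepsilon_0+A$. Those in $S$ equal $(1+O(1/L))e^{s\tau}$. Each of the others is at most $e^{s\tau}$, and their sum is at most $me^{s\tau-(\delta-o(1))su}=o(me^{s\tau})$.

It follows that $|W-\mathbf 1_S/m|^2=o(1/m)$, and (4) gives $|Y-y_S|=o(\sqrt R)$. Apply Lemma 7(a) with (13), and let $\delta\to0$. ∎

## D Proofs

**Proof of Lemma 1.** Replace $g(z)$ by its Euclidean projection onto $K$. Wherever $g(z)\notin K$, this strictly increases $\varphi(x_i-g(z))$ for every $i$. If that set has positive prior probability, it has positive probability under every proposal. Then (1) strictly increases, contradicting optimality. ∎

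**Proof of Theorem 1.** We have $\Omega_1\le0$, so (9) gives $\Omega_r\le(r-1)R=(\sqrt V-\sqrt T)\sqrt{2L}$. Apply Lemma 5 with $t=r$. ∎

**Proof of Proposition 1.** For $\mu\in K$,
$$\prod_l\big(1+x(l)\mu(l)\big)\le e^{\langle x,\mu\rangle}\le e^{\max_j\langle x,x_j\rangle},$$
where $l$ runs over coordinates. The same bound therefore holds for $2^d\hat p(x)$. Given $x$, each $\langle x,x_j\rangle$ is subgaussian with variance parameter $\kappa d$. Their expected maximum is at most $\sqrt{2\kappa d\ln n}$. ∎

**Proof of Lemma 2.** Given $\tilde x$, the conditional mean of $|x_i-\mu|^2$ is $|Y-\mu|^2$ plus a term independent of $\mu$. The optimal proposal is therefore proportional to $p(z)\varphi(Y-g(z))$, and (1) becomes $\mathbb E\ln p_\pi(Y)$ plus a constant.

Every $\pi$ is the image of the prior under a measurable map. Since $Y\in K$, projecting onto $K$ strictly improves any $\pi$ with $\pi(K)<1$. On probability measures supported on $K$, a maximizer exists by compactness and continuity. ∎

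**Proof of Theorem 2.** It suffices to consider an arbitrary sequence of samples satisfying (4), noise levels and maximizers, and to prove the claim along a subsequence. We may thus assume that $r$, $\beta$ and $M/\max(1,\sigma^2)$ converge, possibly to infinity. Part 1 settles small noise. Parts 2 and 3 treat the remaining ranges, and Part 4 closes the gap between their upper and lower bounds.

**Part 1: $\max(1,\sigma^2)=o(M)$.** Write $\bar\sigma=\max(1,\sigma)$. Here $R=o(T/\bar\sigma^2)$, so we must show that the gain is $-(1+o(1))T/(2\bar\sigma^2)$.

The gain is at least $\Lambda(0)=-h(0)^2/2$. For $\sigma\le1$, use $h(0)^2\le\max_j|x_j|^2$. For $\sigma>1$, use $h(0)\le h(y_S)+|y_S|$ and Lemma 10 with $m=\lceil M\rceil$. This proves the lower bound.

For the upper bound, the gain is at most $\mathbb E\max_j\langle x,x_j\rangle+\Lambda(0)=O(R)+\Lambda(0)$. Lemma 7(b) gives $\mathbb E[|Y|^2\mid\mu]\le|\mu|^2+CR$, so by Jensen's inequality $e^{\Lambda(0)}\le e^{CR}\,\mathbb Ee^{-|Y|^2/2}$. For integers $1\le j\le2T$,
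$$P(|Y|^2\le j)\le\exp\Big(-\frac{T-j}{2\bar\sigma^2}+O(R)\Big).$$
For $\sigma\ge1$ this is Lemma 9 with $q=1$. For $0<\sigma<1$, that lemma gives the exponent $-(T-j-4CR)/(2\sigma^2)$, which suffices when $j\le T-4CR$; for larger $j$ the bound is trivial. For $\sigma=0$ it follows from $|x_i|^2=T+O(R)$. Therefore
$$\mathbb Ee^{-|Y|^2/2}\le\sum_je^{-(j-1)/2}P(|Y|^2\le j)\le e^{-T/(2\bar\sigma^2)+O(R)}.$$

**Part 2: $\lim\beta\ge1$ and $\Theta=\lim M/(2\sigma^2)<\infty$.** Here $\sigma\to\infty$ and $T/(2\sigma^2)=(\Theta+o(1))R$. Along a further subsequence, define $\gamma\in[1,\sqrt2]$ by
$$\gamma^2=\lim\frac{\ln(n/\sigma)}L=1+\lim\frac{\ln s}L.$$
We will show that
$$\psi(t)\le t-\gamma-\Theta+o(1)\qquad(t\ge1).\tag{14}$$

Let $B=\{j:W_j\ge n^{-2}\}$ and $N=\min(|B|,\lceil M\rceil)$. We first claim that
$$P_0(N\ge j)\le e^{-(\gamma^2-1)Lj+o(R)}\qquad(1\le j\le\lceil M\rceil).\tag{15}$$
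This is trivial if $\gamma=1$. Otherwise $\iota=4L/s\to0$. If $N\ge j$, then $j$ of the numbers $\zeta_l+a_l$ lie within $\iota$ of their overall maximum. Fix a small $\delta$. By Lemma 4(b) and $\alpha=o(u)$, the corresponding $\zeta_l$ all exceed $(1-2\delta)u$, except with probability $e^{-\omega(R)}$.

By (4), any $j$ coordinates of $\zeta$ have a covariance matrix with eigenvalues $1+o(1)$. Their joint density at $y$ is thus at most $e^{-(1-o(1))|y|^2/2}$. Given the first coordinate, each other one is confined to an interval of length $2\iota$. A union bound and (3) give
$$P_0(N\ge j)\le3e^{jL+\sqrt d}\big(2\iota e^{-(1-5\delta)L}\big)^{j-1}+e^{-\omega(R)}\le s^{-j}e^{3\delta R+o(R)}.$$
Letting $\delta\to0$ proves (15). Now apply Lemma 9 with a fixed $q$, sum over $j$, and let $q\to\infty$. For every constant $C_2$, we obtain
$$\mathbb E\big[e^{(\gamma^2-1)LN};\ |Y|^2\le C_2R\big]\le e^{-\Theta R+o(R)}.\tag{16}$$

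Next fix $\eta\in(0,1)$. We claim that
$$\Omega_1(\mu)\le(\gamma^2-1)LN-(\gamma-1)(1-\eta-2\mathcal E-1/n)R.\tag{17}$$
If $|B|\ge M$, this follows from $\Omega_1\le0$ and $(\gamma^2-1)LM\ge(\gamma-1)R$. Otherwise apply Lemma 8 to $B\cap S_\mu$ and $B\setminus S_\mu$:
$$1-\frac1n\le W(B)\le\sum_{j\in B}\Big(w_j-\frac1M\Big)_++\frac{|B|}M+\eta+2\mathcal E.$$
Multiplying by $R$ gives $u\sum_{j\in B}(v_j-u)_+\ge(1-\eta-2\mathcal E-1/n)R-2L|B|$. Moreover,
$$-\Omega_1\ge\frac12\sum_{j\in B}(v_j-u)_+^2\ge(\gamma-1)u\sum_{j\in B}(v_j-u)_+-(\gamma-1)^2L|B|.$$
Together these prove (17).

By (10), for a large constant $C_1$, every $\mu$ with $|v|^2>C_1R$ has $\Omega_1\le-(\gamma+\Theta)R$. Condition on any other $\mu$. By Lemmas 7 and 8 and Markov's inequality, with probability at least $1/2$ we have both $|Y|^2\le C_2R$ and $\mathcal E=o(1)$, for a suitable $C_2$. Exponentiate (17), take its conditional expectation on this event, and integrate over $\mu$. Using (16),
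$$\ln\int e^{\Omega_1}d\pi\le-(\gamma-1)(1-\eta)R-\Theta R+o(R).$$
Let $\eta\to0$. Then (9) and Lemma 5 give (14).

**Part 3: $\lim\beta<1$.** Put $\Theta=0$ and $\gamma=\lim(\beta+1/\beta)/2\in(1,\infty]$. We will show that
$$-o(1)\le\psi(t)\le(t-\gamma)_++o(1)\qquad(t\ge1).\tag{18}$$

For the lower bound, fix a small $\delta>0$. Intersect the event in (7) with the first event of Lemma 4(b), taking $b=\beta$. The intersection has $P_0$-probability $e^{-O(\sqrt d)}$. Since $s\alpha=O(R/\sigma^2)=o(L)$, equation (12) shows that on this event $dP/dP_0\ge e^{-O(L)}$ and
$$\max_jW_j\le\frac{e^{2\beta L+o(L)}}{ne^{(\beta^2-\delta)L}}=\frac{e^{-((1-\beta)^2-\delta-o(1))L}}{\sqrt d}=o(1/M).$$
So $|Y|^2=o(R)$ with $P$-probability $e^{-o(R)}$. Lemma 7(a) gives $h(0)^2=o(R)$, and hence $\psi\ge-o(1)$ everywhere.

For the upper bound, fix $1\le t_0<t_1<\gamma$ and $\eta\in(0,1)$. Now let $N$ count the indices with $W_j\ge\eta/(2M)$, so that $N\le2M/\eta$. Condition on the training index $i$ and write $\tilde x=x_i+\sigma\varepsilon$. For $j\ne i$, the weights are proportional to $e^{s\zeta_j+o(L)}$, because $|x_i-x_j|^2=2T+O(R)$. Outside the exceptional event of Lemma 4(b), each counted $j\ne i$ therefore has
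$$s\zeta_j\ge\ln\frac{\eta n}{2M}+(\beta^2-\delta-o(1))L=(1+\beta^2-\delta-o(1))L.$$
For small enough $\delta$, this implies $\zeta_j\ge t_1u$.

By (4), the sum of any $l\le2M/\eta$ coordinates of $\zeta$ has variance $(1+o(1))l$. By (3), the probability that $N=l+1$ outside the exceptional event is at most
$$e^{lL+\sqrt d}\,e^{-(1-o(1))t_1^2Ll}\le e^{\sqrt d-(t_0^2-1)Ll}.$$
The exceptional event has probability $e^{-\omega(R)}$, while $LN=O(R)$. Thus $\mathbb Ee^{(t_0^2-1)LN}\le e^{o(R)}$.

Apply Lemma 8 to the uncounted indices in $S_\mu$. It gives $|S_\mu|\le N+2M\mathcal E/\eta$, and so $|S_\mu|\le\mathbb E[N\mid\mu]+o(M)$. By (10), $\Omega_{t_0}\le(t_0^2-1)L(|S_\mu|+\eta M)$. Jensen's inequality now yields
$$\ln\int e^{\Omega_{t_0}}d\pi\le(t_0^2-1)\eta R/2+o(R).$$
Let $\eta\to0$. By (9) and Lemma 5, $\psi(t)\le t-t_0+o(1)$ for all $t\ge t_0$. Since $t_0\in[1,\gamma)$ was arbitrary, (18) follows.

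**Part 4: matching the bounds.** If $\gamma=\infty$, then (18) already gives $\psi(r)=o(1)$, as required. Otherwise fix $t>0$ and apply Lemma 10 with $m=\lceil M/t\rceil$. In the ranges of both Parts 2 and 3, we have $\gamma_0^2L+\ln s=(\gamma^2+o(1))L$. Hence
$$\frac{h(y_S)^2}2\le\Big(\Theta+\frac{\gamma^2}{2t}+o(1)\Big)R.$$
Lemma 6 gives
$$\psi(t)+\Theta\ge\ell(t)-o(1),\qquad\ell(t)=\frac12\Big(t-\frac{\gamma^2}t\Big).$$

By (8) we also have $h(0)^2=O(R)$. The even convex functions $\psi+\Theta$ are therefore locally uniformly bounded, and a subsequence converges locally uniformly to a convex function $\bar\psi\ge\ell$. By (14) or (18), $\bar\psi(\gamma)\le0=\ell(\gamma)$. So $\ell$ touches $\bar\psi$ from below at $\gamma$, and $\ell'(\gamma)=1$ is a subgradient of $\bar\psi$ there. Consequently $\bar\psi(t)\ge t-\gamma$ for all $t$.

Combining this with (14) and (18) at $t=r$,
$$\frac{\operatorname{gain}(\pi_\sigma)}R=\begin{cases}r-\gamma-\Theta+o(1)&\text{in Part 2},\\(r-\gamma)_++o(1)&\text{in Part 3}.\end{cases}$$
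Finally, $rR=\sqrt{2VL}$. Up to $o(R)$, the quantity $\gamma R$ equals $\sqrt{2T\ln(n/\sigma)}$ in Part 2 and $\sigma L+T/(2\sigma)$ in Part 3. When $\beta\to1$, the last two branches of $\Gamma$ agree up to $o(R)$. This proves the theorem. ∎

**Proof of Corollary 1.** At $\sigma=M/3$ we have $\ln(n/\sigma)=L+O(\ln L)$ and $T/(2\sigma^2)=9L=o(R)$. Theorem 2 gives the first claim.

For the second, condition on $i$. For $j\ne i$,
$$\mathbb EW_j\le\mathbb E\sqrt{W_j/W_i}=e^{-|x_i-x_j|^2/(8\sigma^2)}=e^{-(9/2+o(1))L}.$$
Since $n\le e^{2L}$, it follows that $\mathbb E|Y-x_i|^2\le Cd\,\mathbb E(1-W_i)=O(de^{-2L})=O(1)$. By Lemma 7(b), $\mu$ has law $\pi_\sigma$ and $\mathbb E|\mu-Y|^2=O(R)$. Therefore $\mathbb E|\mu-x_i|^2=O(R)$. ∎
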